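\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathrm P}
\newcommand{\hb}{\hat\beta}
\newcommand{\hS}{\hat S}
\newcommand{\Net}{\mathcal N}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{How Many Features Does Stable Sparse Prediction Need\\ on a Worst-Case Design?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Sparse regression is used both to predict a response and to name the features behind it. On well-conditioned designs, one can predict well while selecting only among the $s$ true features out of $p$. We study what replaces this guarantee on arbitrary designs. Call an estimator stable if, with probability $3/4$, its selected features lie in a set that depends on the true model but not on the noise. In the Gaussian linear model with known noise level $\sigma$, and for prediction error $A^2\sigma^2/n$, we show that the smallest such set has worst-case size $\Theta(s^2\log p/\log A)$. This holds when $A\ge(s\log ep)^2$ and $\log p\ge Cs^\eta\log A$, for any fixed $\eta>0$. If $A$ is a fixed power of $s$ and $p$ is a sufficiently high power of $s$, then $s^{2-\eta}$ features are still necessary for large $s$. The same bounds govern the sparsity of continuous estimators under bounded noise. The upper bound is attained by a union of a few $s$-sparse models, with no claim of computational efficiency. The lower bound applies to every estimator. We also show that, when $s$ and the size of the set are polylogarithmic in $p$, stability rules out the minimax prediction rate on some designs.
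\end{abstract}

\section{Introduction}

A scientist who fits a sparse model wants accurate predictions and a short list of features to study further. The list is useful only if a repetition of the experiment would point to the same pool of features. Under sparse eigenvalue conditions these aims are compatible, since thresholding a good initial estimate removes all false positives \cite{MY09}. Genetic markers and neural recordings, however, can be so strongly correlated that the true support cannot be learned. Prediction remains possible: with $n$ samples and $s$ true features out of $p$, best subset selection has error $O(\sigma^2s\log p/n)$ on every design \cite{RWY11}. But the subset that it selects may change completely with the noise.

Resampling methods address this instability. The Bolasso \cite{Bac08} and stability selection \cite{MB10} retain features that recur across resamples, while bagging \cite{Bre96} averages models and thereby enlarges the support. Bouchard et al.\ \cite{UoI17} combined the two operations in Union of Intersections (UoI). They proposed that balancing feature compression against feature expansion can make a method selective, predictive and stable at once. Their theory assumes a sparse eigenvalue condition, under which no expansion beyond the true support is needed. This leaves a basic question: \emph{how much expansion does stability require when the features are arbitrarily correlated?}

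Earlier work identifies obstacles without answering this question. Xu, Caramanis and Mannor \cite{XCM12} used duplicated features to show that a form of sparsity conflicts with uniform stability. Faletto and Bien \cite{FB22} adapt stability selection to clusters of correlated features, and \cite{Rep26} bounds the selection uncertainty of individual features. Closest to our setting is list replicability \cite{DPVV23,CMY23,BHH26}, where the output must lie in a short list determined by the truth. There, topological arguments show that the list grows linearly with the dimension in several problems. These arguments count distinct outputs. They do not give the bounds we need on the number of \emph{features}, because many distinct supports can have a small union.

In this paper, we determine the worst-case expansion up to constants in a high-dimensional regime. If the prediction error may exceed the minimax rate by a large enough fixed power of $s\log p$, and $\log p$ is at least a fixed positive power of $s$, the number of features required is
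\[
\Theta\left(\frac{s^2\log p}{\log\log p}\right).
\]
One might expect each true feature to need a few proxies, for a total that is nearly linear in $s$. Instead, the dependence on $s$ is quadratic, and it remains nearly quadratic when $p$ is a high power of $s$. The lower bound covers UoI and every other procedure, whatever its computational cost.

\section{Stable Unions of Sparse Models}

We consider the linear model
\begin{equation}
y=X\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),\qquad \|\beta\|_0\le s,
\end{equation}
where $X\in\R^{n\times p}$ is an arbitrary fixed matrix, $p\ge2$, and both $s\in\{1,\dots,p\}$ and $\sigma>0$ are known. An estimator $\hb$ may be randomized, and $\hS$ denotes its support. Norms are Euclidean unless marked otherwise. Throughout,
\[
d=s\log(ep).
\]

\textbf{The Basic Framework.}
An estimator is \emph{$(A,K)$-stable} if, for every $s$-sparse $\beta$, there is a non-random set $U(\beta)$ of at most $K$ features such that
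\begin{equation}\label{eq:stable}
\Pp_\beta\Big(\|X(\hb-\beta)\|\le A\sigma\ \text{ and }\ \hS\subseteq U(\beta)\Big)\ge\frac34 .
\end{equation}
We call $U(\beta)$ the \emph{envelope}. The first condition says that the mean squared prediction error is at most $A^2\sigma^2/n$. With $U(\beta)=\supp\beta$, the second says that there are no false positives. A general envelope allows proxies, provided that they come from a pool that does not depend on the noise. We assume no lower bound on the non-zero coefficients.

We also study a deterministic notion, in the spirit of continuous nonlinear approximation \cite{DHM89}. An estimator is \emph{$(A,K)$-continuous} if $y\mapsto\hb(y)$ is continuous, $\|\hb(y)\|_0\le K$ for all $y$, and $\|X(\hb(y)-\beta)\|\le A\sigma$ whenever $\beta$ is $s$-sparse and $\|y-X\beta\|\le\sigma$.

\textbf{Innovations in the Lower Bound.}
The argument has three parts.
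(1) We build a design whose $s$-sparse signals include a fine grid in a cube of dimension about $s\log p/\log A$.
(2) In this design, every independent direction in the cube costs about $s$ features, so there is little to gain by sharing features among directions.
(3) A fixed point argument shows that, near some signal, a stable estimator must use a constant fraction of all directions.
The main new ingredient is (2). Encoding labels as features and consistency conditions as linear equations follows Arora et al.\ \cite{ABSS97}. We combine this encoding with tree hashing \cite{WC81} and unique-neighbor expansion \cite{SS96}. The resulting inequality is a bound on a relative form of generalized Hamming weights \cite{Wei91}.

\textbf{The Frozen-Penalty Algorithm.}
For the upper bound, we discretize the set of sparse signals and assign a penalty to each point before seeing the response. The penalties are chosen so that, at every point of the discretization, only a few candidates are nearly tied for the best penalized fit. The estimator $\hb^{\rm sel}$ returns the winner. The estimator $\hb^{\rm avg}$ averages the near-winners and so takes the union of their supports. Suitable penalties are obtained from the exponential shifts of Miller, Peng and Xu \cite{MPX13}, together with the Lov\'asz local lemma, as used for metric decompositions in \cite{GKL03}. Pseudo-code is given in the Appendix.

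\section{Results}

We first define the quantities to be determined and then state the bounds. The proofs are in the Appendix.

\subsection{Methods}

We use three worst-case measures of expansion.
(1) $K_{\rm stab}(s,p,A)$ is the least $K$ such that every design with $p$ columns admits an $(A,K)$-stable estimator.
(2) $K_{\rm cont}(s,p,A)$ is defined in the same way for $(A,K)$-continuous estimators.
(3) $L_{\rm list}(s,p,A)$ is the least $L$ such that every design admits an $s$-sparse estimator with the following property: for each $s$-sparse $\beta$ there is a list of at most $L$ supports such that, with probability at least $3/4$, $\hS$ is on the list and $\|X(\hb-\beta)\|\le A\sigma$.
Taking the union of the list gives $K_{\rm stab}\le sL_{\rm list}$.

\subsection{A Union of Few Supports Suffices on Every Design}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. For every $X$, every $\rho\in[1/p,1/2]$ and every $\delta\in[e^{-d}/4,1/4]$, there are numbers
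\[
L\le\frac{Cd}{\log(1/\rho)},\qquad A\le\frac{Cd\sqrt{\log(d/\delta)}}{\rho}
\]
and deterministic estimators $\hb^{\rm sel}$ and $\hb^{\rm avg}$ such that:
\begin{itemize}
\item[(a)] \textbf{Sparsity.} $\hb^{\rm sel}$ is $s$-sparse, and $\hb^{\rm avg}$ is $sL$-sparse and continuous in $y$.
\item[(b)] \textbf{Stability and prediction.} For every $s$-sparse $\beta$ there is a list of at most $L$ supports, each of size at most $s$, such that the following holds with probability at least $1-\delta$. The support of $\hb^{\rm sel}$ is on the list, the support of $\hb^{\rm avg}$ lies in the union of the list, and both estimators satisfy $\|X(\hb-\beta)\|\le A\sigma$.
\item[(c)] \textbf{Bounded noise.} The conclusions of (b) hold for every $y$ with $\|y-X\beta\|\le\sigma$.
\end{itemize}
\end{theorem}

For example, $\rho=1/2$ and $\delta=1/4$ give an envelope of $O(s^2\log p)$ features with mean squared prediction error $O(\sigma^2d^2\log(4d)/n)$.

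\subsection{Nearly Quadratic Expansion Is Necessary}

\begin{theorem}\label{thm:lower}
Let $A\ge1$, and put
\[
Q=\lceil2^{10}Ad^4\rceil,\qquad D=\left\lfloor\frac{\log(p/s)}{\log Q}\right\rfloor .
\]
Assume that $D\ge64$, and put
\[
K_*=2^{-13}D\,s^{2-6/\log_2D},\qquad h=\tfrac1{16}\,s^{1-2/\log_2D}.
\]
For every $n\ge2s^2D$ there is a design $X\in\R^{n\times p}$ such that:
\begin{itemize}
\item[(a)] \textbf{Envelopes.} For every estimator there is an $s$-sparse $\beta$ such that, for every set $U$ of at most $K_*$ features,
\[
\Pp_\beta\Big(\|X(\hb-\beta)\|\le A\sigma\ \text{ and }\ |\hS\setminus U|\le h\Big)<\frac34 .
\]
\item[(b)] \textbf{Continuity.} No estimator is $(A,K_*)$-continuous.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $\eta>0$.
\begin{itemize}
\item[(a)] \textbf{Exact order.} There is an absolute constant $C_0$ such that, if $A\ge d^2$ and $\log p\ge C_0s^\eta\log A$, then
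\[
K_{\rm stab}\asymp K_{\rm cont}\asymp\frac{s^2\log p}{\log A},\qquad L_{\rm list}\asymp\frac{s\log p}{\log A},
\]
with implied constants depending only on $\eta$.
\item[(b)] \textbf{Polynomially many features.} For every $a\ge1$ there is an integer $C=C(a,\eta)$ such that, for $p=s^C$, $A=s^a$ and all large $s$, both $K_{\rm stab}$ and $K_{\rm cont}$ are at least $s^{2-\eta}$.
\end{itemize}
\end{corollary}

\textbf{Comments:}
\begin{itemize}
\item[(a)] \textbf{Stray features do not help.} In the regime of Corollary~\ref{cor:main}(a), $h$ is of order $s$. The lower bound therefore persists when a small constant multiple of $s$ selected features may fall outside the envelope.
\item[(b)] \textbf{Unions over replications must grow.} Suppose that, on this design, an estimator satisfies $\|X(\hb-\beta)\|\le A\sigma$ with probability at least $7/8$ for every $s$-sparse $\beta$. Run it on $J$ independent replications under the $\beta$ of Theorem~\ref{thm:lower}(a). While the union of the supports has at most $K_*$ elements, the next run adds more than $h$ features with probability at least $1/8$. The final union thus has expected size at least $\min\{Jh/16,\,K_*/2\}$.
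\item[(c)] \textbf{Identifiability does not help.} Append $2s$ generic rows of very small norm to the design. Then every $2s$ columns are linearly independent. The proof still applies, because ignoring the new rows can only lower the prediction error and \eqref{eq:close} below is used with room to spare. The columns can then be normalized, since rescaling them changes neither supports nor the set of sparse signals.
\end{itemize}

\subsection{Small Envelopes Can Rule Out the Minimax Rate}

The prediction error in Theorem~\ref{thm:upper} exceeds that of best subset selection. Some loss is unavoidable, even with a much larger envelope.

\begin{theorem}\label{thm:rate}
There is an absolute constant $C$ with the following property. If $B\ge1$, $K\ge2$ and
\[
\log(p/s)\ge CB\log^3(BK\log p),
\]
then some design with $p$ columns admits no $(B\sqrt s,K)$-stable estimator.
\end{theorem}

In particular, suppose that $s$ and $K$ are bounded by fixed powers of $\log p$. Then stability on all designs requires $A^2\gtrsim s\log^2p/(\log\log p)^6$ as $p\to\infty$, whereas the minimax rate corresponds to $A^2\asymp s\log p$. For fixed $s$, this matches the error in Theorem~\ref{thm:upper} with $\rho=1/2$, up to powers of $\log\log p$.

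\section{Discussion}

The premise of UoI is that a controlled expansion of the support can buy stability. Theorem~\ref{thm:upper} shows that this is possible on every design, and Theorem~\ref{thm:lower} shows how large the expansion may have to be. In the regime of Corollary~\ref{cor:main}(a), the optimal envelope has the size of about $L_{\rm list}$ disjoint supports. No scheme that shares features among models improves on a plain union by more than a constant factor in the worst case.

The results have limits. The upper bound uses exhaustive search and is not a guarantee for $UoI_{Lasso}$. The lower bound uses a highly collinear design and strong signals, and we do not claim that typical data behave in this way. Two questions remain open. The first is the exact exponent of $s$ when $p$ is a fixed power of $s$. The second is whether, for growing $s$, an envelope of size polynomial in $d$ is compatible with a prediction error that is linear in $s$ up to powers of $\log p$.

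\appendix
\section{Additional Material}

Section~\ref{app:code} gives pseudo-code, and Section~\ref{app:upper} proves Theorem~\ref{thm:upper}. Section~\ref{app:lower} proves Theorem~\ref{thm:lower}, Section~\ref{app:cor} proves Corollary~\ref{cor:main}, and Section~\ref{app:rate} proves Theorem~\ref{thm:rate}. By rescaling, we take $\sigma=1$. We write $[m]=\{1,\dots,m\}$, and $\R^S$ denotes the vectors supported on $S$.

\subsection{Pseudo-code for the Frozen-Penalty Algorithm}\label{app:code}

Let $\Net$ be a maximal subset of $\{X\beta:\|\beta\|_0\le s\}$ whose points are at pairwise distance at least $1$. Every sparse signal is within distance $1$ of $\Net$. For each $c\in\Net$, fix an $s$-sparse $\beta_c$ with $X\beta_c=c$. For a large absolute constant $C_1$, set
\[
H=\lceil C_1d\rceil,\qquad \ell=\log\frac{2H}{\delta},\qquad \nu=\frac{64\sqrt{H\ell}}{\rho},\qquad L=\left\lceil\frac{H}{\log(1/\rho)}\right\rceil .
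\]

\paragraph{Algorithm.} Input: the response $y$, and the numbers $r_c\in[0,H]$, $c\in\Net$, from Lemma~\ref{lem:pen}.

\medskip
\noindent\textbf{\% Model Selection}
\begin{enumerate}
\item Compute the scores $f_c(y)=r_c-\|y-c\|^2/(2\nu^2)$.
\item Compute the gaps $g_c(y)=\max_{c'}f_{c'}(y)-f_c(y)$.
\item Return $\hb^{\rm sel}=\beta_c$ for the first $c$, in a fixed enumeration, with $g_c(y)=0$.
\end{enumerate}
\textbf{\% Model Averaging}
\begin{enumerate}\setcounter{enumi}{3}
\item Let $t(y)$ be the minimum of $\rho/4$ and the $(L+1)$st smallest gap, or $\rho/4$ if $|\Net|\le L$.
\item Set $u_c=(t(y)-g_c(y))_+$ and return $\hb^{\rm avg}=\sum_cu_c\beta_c\big/\max\{\rho/4,\sum_cu_c\}$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Put $R_j=\nu\sqrt{2(H+j)}$. For $x\in\Net$ we have $f_x(x)\ge0$, and hence
\begin{equation}\label{eq:radius}
g_c(x)<j\quad\Longrightarrow\quad\|x-c\|<R_j .
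\end{equation}
The proof uses the following lemma.

\begin{lemma}\label{lem:pen}
There are numbers $r_c\in[0,H]$ such that, for every $x\in\Net$ and every integer $j\ge1$,
\[
\#\{c:g_c(x)<\rho\}\le L,\qquad \#\{c:g_c(x)<j\}\le2He^j .
\]
\end{lemma}

At most $L$ of the weights $u_c$ are non-zero. On a bounded set of responses, only finitely many $c$ ever have gap below $\rho/4$. Thus $\hb^{\rm avg}$ is continuous, which proves (a).

Fix $\beta$, a point $x\in\Net$ with $\|x-X\beta\|\le1$, and a point $c_*$ with $g_{c_*}(x)=0$. The list consists of the supports of those $\beta_c$ with $g_c(x)<\rho$. Write $j_c=\lfloor g_c(x)\rfloor+1$, and consider the event
\[
\Omega=\Big\{\langle\varepsilon,c-c_*\rangle\le\sqrt{4j_c+2\ell}\,\|c-c_*\|\ \text{ for all }c\in\Net\Big\}.
\]
It contains every $\varepsilon$ with $\|\varepsilon\|\le1$. By Lemma~\ref{lem:pen} and the Gaussian tail bound,
\[
\Pp(\Omega^c)\le\sum_{j\ge1}2He^je^{-2j-\ell}\le\delta .
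\]
By \eqref{eq:radius}, $\|c-c_*\|\le2R_{j_c}\le4\nu\sqrt{Hj_c}$. Also $1+\sqrt{4j_c+2\ell}\le4\sqrt{j_c\ell}$. Therefore, on $\Omega$,
\[
f_c(y)-f_{c_*}(y)=-g_c(x)+\frac{\langle y-x,c-c_*\rangle}{\nu^2}\le-g_c(x)+\frac{\rho j_c}{4}.
\]
If $g_c(y)<\rho/4$, this gives $j_c-1\le g_c(x)<\rho(j_c+1)/4$. Hence $j_c=1$ and $g_c(x)<\rho/2$.

So, on $\Omega$, at most $L$ points have $g_c(y)<\rho/4$, and all their supports are on the list. It follows that $t(y)=\rho/4$. A winner then has weight $u_c=\rho/4$, so both estimators are convex combinations of vectors $\beta_c$ with $g_c(x)<\rho$. Each of these satisfies
\[
\|X\beta_c-X\beta\|\le1+R_1\le1+128H\sqrt\ell/\rho .
\]
This proves (b) and (c). \qed

\subsubsection{Proof of Lemma~\ref{lem:pen}}

The sparse signals lie in at most $p^s$ subspaces of dimension at most $s$. By comparing volumes, a ball of radius $R$ contains at most $N(R)=p^s(1+2R)^s$ points of $\Net$. For large $C_1$ we have $\ell\le2H$, so $R_H\le182H^{3/2}p$. Also $H\le2C_1p^2$. Hence, for $C_1$ large enough,
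\begin{equation}\label{eq:count}
\log N(2R_H)\le s\log(730p^2H^{3/2})\le H/4 .
\end{equation}
For $j>H$ we have $R_j\le R_H\sqrt{j/H}$, and so $N(R_j)\le e^{H/4}(j/H)^{s/2}\le e^j$. By \eqref{eq:radius}, the second bound of the lemma holds for all $j>H$, whatever the $r_c$.

We next recall a property of exponential shifts; see \cite{MPVX15}. Take finitely many scores $E_c-a_c$, where the $E_c$ are independent standard exponentials and the $a_c$ are constants. Then
\begin{equation}\label{eq:exp}
\Pp(\text{more than $m$ scores exceed the largest score minus $t$})\le(1-e^{-t})^m .
\end{equation}
To see this, condition on the set of the $m$ leading indices and on all other scores, the largest of which is $u$. The leading scores are then independent, and each is distributed as $\max\{u,-a_c\}$ plus a standard exponential. The event forces all of them below $u+t$.

Now let $r_c=\min\{E_c,H\}$. Let $\mathcal B_x$ be the event that one of the bounds of the lemma fails at $x$. By \eqref{eq:radius} and the treatment of $j>H$, it depends only on those $r_c$ with $\|c-x\|\le R_H$. The probability that one of these is truncated is at most $e^{H/4}e^{-H}$. Apply \eqref{eq:exp} with $(t,m)=(\rho,L)$ and with $(t,m)=(j,\lceil He^j\rceil)$ for $j\le H$. This gives
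\[
\Pp(\mathcal B_x)\le e^{-3H/4}+(H+1)e^{-H}.
\]
By \eqref{eq:count}, $\mathcal B_x$ shares variables with at most $e^{H/4}$ of the events, itself included.

The local lemma \cite{AS} states that finitely many events of probability at most $q$, each independent of the collection of all but $m-1$ of the others, can be avoided simultaneously if $eqm\le1$. This condition holds here for $H\ge8$. Finally, each $\mathcal B_x$ is open in the compact space $[0,H]^{\Net}$. Since every finite family of these events can be avoided, all of them can. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The proof rests on two lemmas. Let $\Gamma$ consist of $Q$ equally spaced points of $[-1,1]$, including the endpoints. The first lemma gives every grid point a sparse code and charges $w$ features for each independent direction.

\begin{lemma}\label{lem:code}
Let $b,E\ge1$ and $k\ge0$ be integers. Put $T=Eb^{k+1}$, $w=(4b)^k$ and $s_0=\sum_{i=0}^k(8b)^ib^{k-i}$. Assume that $Q\ge2^{10}(wT)^2$ and $p\ge s_0Q^{Eb}$. Then there are a subspace $V\subseteq\R^p$ and a linear map $\Phi:\R^p\to\R^T$ such that:
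\begin{itemize}
\item[(a)] For every $z\in\Gamma^T$, some $s_0$-sparse $\beta_z\in V$ satisfies $\Phi\beta_z=z$.
\item[(b)] For every set $S$ with $|S|\le wT$, the space $W(S):=\Phi(V\cap\R^S)$ has dimension at most $|S|/w$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:top}
Divide $[-1,1]^T$ into equal cubical cells. Assign to each vertex $z$ a vector $u(z)\in\R^T$ with $\|u(z)-z\|\le1/2$. Then the vectors at the vertices of some cell span $\R^T$.
\end{lemma}

\paragraph{Choice of parameters.}
If $s<16$, take $k=0$, $b=1$ and $E=D$. Otherwise take
\[
k=\left\lceil\frac{\log(s/2)}{\log D}\right\rceil,\qquad b=\left\lfloor\frac{(s/2)^{1/k}}8\right\rfloor,\qquad E=\left\lfloor\frac Db\right\rfloor .
\]
In the second case $8\le(s/2)^{1/k}\le D$. The lower bound is immediate for $k=1$, and for $k\ge2$ it follows from $(s/2)^{1/k}\ge\sqrt D$. Thus $b\ge(s/2)^{1/k}/16$ and $Eb\ge D/2$, which give
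\[
w\ge\frac{s}{2\cdot4^k},\qquad T\ge\frac{Ds}{4\cdot16^k}.
\]
Moreover $2^k<2s^{1/\log_2D}$. In both cases we obtain
\begin{equation}\label{eq:par}
K_*<wT/16,\qquad \lfloor h\rfloor\le w/2 .
\end{equation}
Also $s_0\le s$, $w\le s$, $T\le sD\le d$ and $s_0Q^{Eb}\le sQ^D\le p$. So Lemma~\ref{lem:code} applies.

\paragraph{The design.}
Compose the quotient map $\R^p\to\R^p/V$ with a generic linear map into $\R^{wT}$, and call the result $\Psi$. A generic map is injective on each of finitely many subspaces of dimension at most $wT$. Hence $\Psi V=0$, and $\ker\Psi\cap\R^S=V\cap\R^S$ whenever $|S|\le wT$. Let $\gamma>0$ be a lower bound for the non-zero singular values of all column submatrices of $\Psi$. Put
\[
X=12A\begin{pmatrix}\Phi\\ \gamma^{-1}\|\Phi\|_{\rm op}\Psi\end{pmatrix}.
\]
This matrix has $T+wT\le2s^2D$ rows, and we pad it with zero rows. For $x\in\R^T$ write $\mu(x)=(12Ax,0)$, so that $X\beta_z=\mu(z)$.

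We record two properties. First, if $v\in\R^S$ and $|S|\le wT$, then
\begin{equation}\label{eq:decode}
\|Xv-\mu(x)\|\le3A\quad\Longrightarrow\quad\dist(x,W(S))\le1/2 .
\end{equation}
Indeed, $\|\Phi v-x\|\le1/4$. The projection $v'$ of $v$ onto $V\cap\R^S$ satisfies $\|v-v'\|\le\|\Psi v\|/\gamma$, so $\|\Phi(v-v')\|\le1/4$. Second, if $x$ and $x'$ lie in a common cell of the grid $\Gamma^T$, then
\begin{equation}\label{eq:close}
\|\mu(x)-\mu(x')\|\le\frac{24A\sqrt T}{Q-1}\le\frac1{40T}.
\end{equation}

\paragraph{Proof of part (a).}
Suppose that the claim fails for some estimator. Write $\Pp_z$ for the law under $\beta_z$. For each $z\in\Gamma^T$ there is then a set $U_z$, with $|U_z|\le K_*$, such that the event
\[
\Omega_z=\{\|X\hb-\mu(z)\|\le A,\ |\hS\setminus U_z|\le h\}
\]
has $\Pp_z$-probability at least $3/4$. On this event $|\hS|\le wT$ by \eqref{eq:par}, so $\dist(z,W(\hS))\le1/2$ by \eqref{eq:decode}.

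\emph{Step 1: each envelope allows few directions.}
Let $\overline W_z$ be the sum of the spaces $W(S)$ over all $S$ with $|S\setminus U_z|\le h$, and let $j\le T$ be its dimension. Choose $j$ such sets whose spaces together span $\overline W_z$. Their union has size at most $K_*+jw/2\le wT$. Lemma~\ref{lem:code}(b) gives $wj\le K_*+jw/2$, and therefore $j<T/8$.

\emph{Step 2: choose subspaces by a common rule.}
The envelopes of neighboring signals need not be related, so we replace them by subspaces defined from the law of $\hS$. For a subspace $W\subseteq\R^T$, let $F_z(W)=\Pp_z(W(\hS)\subseteq W)$. This function takes finitely many values. Choose
\[
W_z\in\arg\max_W\Big\{F_z(W)-\frac{2\dim W}T\Big\},\qquad
W_z^+\in\arg\max_W\Big\{F_z(W)-\frac{\dim W}T\Big\}.
\]
Comparison with $\overline W_z$ shows that both maxima exceed $1/2$. Hence $\dim W_z^+<T$ and $F_z(W_z)>1/2$. The event $\{W(\hS)\subseteq W_z\}$ therefore meets $\Omega_z$. So there is a vector $u(z)\in W_z$ with $\|u(z)-z\|\le1/2$.

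\emph{Step 3: neighboring subspaces are nested.}
We claim that $W_{z'}\subseteq W_z^+$ whenever $z$ and $z'$ are vertices of a common cell. The argument is a form of the monotonicity of supermodular maximizers \cite{Top78}. If the claim fails, then
\[
m:=\dim W_{z'}-\dim(W_{z'}\cap W_z^+)=\dim(W_{z'}+W_z^+)-\dim W_z^+\ge1 .
\]
Let $\mathcal E$ be the event that $W(\hS)$ is contained in $W_{z'}$ but not in $W_z^+$. By the optimality of $W_{z'}$,
\[
\Pp_{z'}(\mathcal E)=F_{z'}(W_{z'})-F_{z'}(W_{z'}\cap W_z^+)\ge2m/T .
\]
The total variation distance between $\Pp_z$ and $\Pp_{z'}$ is at most $\|\mu(z)-\mu(z')\|$, which is below $1/T$ by \eqref{eq:close}. Consequently
\[
F_z(W_{z'}+W_z^+)-F_z(W_z^+)\ge\Pp_z(\mathcal E)>m/T ,
\]
contradicting the optimality of $W_z^+$.

Thus, in every cell, all the vectors $u(z')$ lie in one proper subspace. This contradicts Lemma~\ref{lem:top}.

\paragraph{Proof of part (b).}
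Suppose that $\hb$ is $(A,K_*)$-continuous, and put $v(x)=\hb(\mu(x))$ for $x\in[-1,1]^T$. By \eqref{eq:close}, $\mu(x)$ is within distance $1$ of a sparse signal. Hence $\|Xv(x)-\mu(x)\|\le A+1\le2A$.

Choose $\zeta>0$ with $\zeta\sqrt p\,\|X\|_{\rm op}\le A$, and let $S(x)=\{j:|v_j(x)|>\zeta\}$. Apply \eqref{eq:decode} to the restriction of $v(x)$ to $S(x)$. This gives $u(x)\in W(S(x))$ with $\|u(x)-x\|\le1/2$.

By uniform continuity, we can divide the cube into equal cells on which every coordinate of $v$ varies by at most $\zeta$. If $x$ and $x'$ are vertices of a common cell, then $S(x')\subseteq\supp v(x)$. All the vectors $u(x')$ of that cell lie in $W(\supp v(x))$, which has dimension at most $K_*/w<T$. This again contradicts Lemma~\ref{lem:top}. \qed

\subsubsection{Proof of Lemma~\ref{lem:code}}

Put $G=\Gamma^E$, $\Delta=8b$ and $K_0=wT$. We call the elements of $G$ \emph{symbols}, the elements of $G^b$ \emph{labels}, and the elements of $[\Delta]$ \emph{seeds}.

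\paragraph{Hash functions.}
We first find maps $\pi_1,\dots,\pi_\Delta:G^b\to G$ with the following property.
\begin{quote}
$(*)$ Every non-empty set $F$ of at most $K_0$ labels contains a label $f$ such that, for at least $\Delta/2$ seeds $x$, no other $f'\in F$ has $\pi_x(f')=\pi_x(f)$.
\end{quote}
Choose all values of the maps independently and uniformly. Fix $F$ with $|F|=m\le K_0$, and reveal the $\Delta m$ values $\pi_x(f)$ one at a time. Call a value a repeat if it has already appeared for the same seed. Given the past, a repeat has probability at most $K_0/|G|$. The probability of at least $\Delta m/4=2bm$ repeats is therefore at most $2^{8bm}(K_0/|G|)^{2bm}$. Summing over all $F$ gives at most
\[
\sum_{m\ge1}\left(\frac{256K_0^2}{|G|}\right)^{bm}\le\sum_{m\ge1}4^{-m}<1 .
\]
So we can fix maps for which every $F$ has fewer than $\Delta|F|/4$ repeats. The number of pairs $(x,f)$ involved in a collision is at most twice the number of repeats. Averaging over $f\in F$ gives $(*)$.

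\paragraph{Features.}
For $0\le i\le k$, a \emph{node of level $i$} is a word
\[
\alpha=(x_1,\dots,x_i;\,t_{i+1},\dots,t_k)\in[\Delta]^i\times[b]^{k-i}.
\]
Its \emph{prefix} is $(x_1,\dots,x_i)$. There are $s_0$ nodes. We introduce one feature for each pair $(\alpha,f)$ of a node and a label, for a total of $s_0Q^{Eb}\le p$. Any remaining features appear in no equation below and are sent to zero by $\Phi$.

For a node $\alpha$ of level $i<k$ and a seed $x$, define the level-$(i+1)$ node
\[
\alpha^x=(x_1,\dots,x_i,x;\,t_{i+2},\dots,t_k),
\]
and write $t(\alpha)=t_{i+1}$. Let $V$ consist of the vectors $v$ that satisfy
\begin{equation}\label{eq:consistent}
\sum_{f:\,\pi_x(f)=g}v(\alpha,f)=\sum_{f:\,f_{t(\alpha)}=g}v(\alpha^x,f)
\end{equation}
for all such $\alpha$ and $x$ and all $g\in G$. Here $f_t$ is the $t$th symbol of the label $f$.

Split $\R^T$ into $b^k$ blocks of length $Eb$, one for each level-$0$ node. If $\alpha$ has level $0$, let $\Phi$ send the feature $(\alpha,f)$ to the vector that equals $f$ on block $\alpha$ and vanishes elsewhere. Let $\Phi$ send all other features to zero.

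\paragraph{Sparse codes.}
Given $z\in\Gamma^T$, label each level-$0$ node by the corresponding block of $z$. Then proceed upward: the $t(\alpha)$th symbol of the label of $\alpha^x$ is $\pi_x$ applied to the label of $\alpha$. This defines each symbol of each label exactly once. Let $\beta_z$ be the indicator vector of the resulting $s_0$ pairs of nodes and labels. It satisfies \eqref{eq:consistent}, and $\Phi\beta_z=z$. This proves (a).

\paragraph{The dimension bound.}
Fix $S$ with $|S|\le K_0$, and let $V_S=V\cap\R^S$. For a word $\omega\in[\Delta]^i$, let $S_\omega$ be the set of features in $S$ whose node has level $i$ and prefix $\omega$. Let $m(\omega)$ be the dimension of the projection of $V_S$ onto these coordinates. We claim that, for $i<k$,
\begin{equation}\label{eq:growth}
\sum_{x\in[\Delta]}m(\omega x)\ge\frac\Delta2\,m(\omega).
\end{equation}

Order $S_\omega$ node by node. Within a node, order the labels by repeatedly removing one supplied by $(*)$. Call a seed $x$ \emph{good} for $(\alpha,f)$ if no later feature $(\alpha,f')$ in this order has $\pi_x(f')=\pi_x(f)$. Every feature has at least $\Delta/2$ good seeds.

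By Gaussian elimination, there are $v_1,\dots,v_{m(\omega)}\in V_S$ whose first non-zero coordinates in $S_\omega$ occur at strictly increasing positions $(\alpha_a,f^{(a)})$, $a=1,\dots,m(\omega)$. Fix a seed $x$, and define the linear functionals
\[
\lambda_a(v)=\sum_{f:\,\pi_x(f)=\pi_x(f^{(a)})}v(\alpha_a,f).
\]
If $x$ is good for $(\alpha_a,f^{(a)})$, this sum involves no later position of $S_\omega$. Hence $\lambda_a(v_a)\ne0$, and $\lambda_a(v_{a'})=0$ for $a'>a$. The functionals $\lambda_a$ for which $x$ is good are thus linearly independent on $V_S$. By \eqref{eq:consistent}, their values on $V_S$ depend only on the coordinates in $S_{\omega x}$. So $m(\omega x)$ is at least the number of indices $a$ for which $x$ is good. Summing over $x$ proves \eqref{eq:growth}.

The sets $S_\omega$ with $\omega\in[\Delta]^k$ are disjoint, and $\Phi$ depends only on the level-$0$ coordinates. Iterating \eqref{eq:growth} gives
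\[
|S|\ge\sum_{\omega\in[\Delta]^k}m(\omega)\ge(\Delta/2)^k\,m(\emptyset)\ge w\dim W(S).
\]
This proves (b). \qed

\subsubsection{Proof of Lemma~\ref{lem:top}}

Extend $u$ to the cube by multilinear interpolation on each cell. The extension is continuous. Interpolation takes convex combinations and reproduces the identity map, so $\|u(x)-x\|\le1/2$ everywhere. For $x_0\in[-1/2,1/2]^T$, the map $x\mapsto x_0+x-u(x)$ sends the cube into itself. By Brouwer's theorem it has a fixed point, at which $u(x)=x_0$. So the image of $u$ has positive volume and cannot lie in a finite union of proper subspaces. \qed

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:cor}

For (a), note that $A\ge d^2>e$ and $A\ge s$. Hence $\log Q\asymp\log A$, and $\log(p/s)\ge\frac12\log p$ when $C_0\ge2$. For large $C_0$, it follows that $D\asymp\log p/\log A$ and $D\ge\max\{64,s^\eta\}$. Then $s^{6/\log_2D}\le2^{6/\eta}$. Theorem~\ref{thm:lower} and the inequality $K_{\rm stab}\le sL_{\rm list}$ give all three lower bounds.

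For the upper bounds, apply Theorem~\ref{thm:upper} with $\delta=1/4$ and $\rho=A^{-1/4}$. We have $C_0^2\le A\le p$, so this choice is allowed for large $C_0$. Since $d\le\sqrt A$, the error bound $Cd\sqrt{\log(4d)}\,A^{1/4}$ is then at most $A$. The list has size $O(s\log p/\log A)$.

For (b), we have $d\le s^2$ and $\log Q\le(a+9)\log s$ for large $s$. So $D\ge(C-1)/(a+9)-1$. Choose $C$ so large that this forces $D\ge2^{13}$ and $6/\log_2D\le\eta$. Then $K_*\ge s^{2-\eta}$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

We reduce the problem to a covering of a cube and apply the Brunn--Minkowski inequality, which was used for rounding schemes in \cite{VW23}.

\paragraph{The design.}
Put
\[
\lambda=64\log(6BK),\qquad r=\frac1{8B\sqrt\lambda},\qquad q=\left\lceil\frac{\sqrt{\log p}}r\right\rceil,\qquad m=\left\lfloor\frac{\log(p/s)}{\log q}\right\rfloor .
\]
Let $\Lambda=\log(BK\log p)$, which is at least $0.3$. Both $\lambda$ and $\log q$ are $O(\Lambda)$. The hypothesis therefore gives $rm\ge cC\Lambda^{3/2}$ for an absolute $c>0$ and all large $C$. For $C$ large enough,
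\begin{equation}\label{eq:big}
(1+r)^m>48e^4K^3 .
\end{equation}

Divide $[0,1]^m$ into $q^m$ equal cells. Each has diameter at most $r$. Let $\mathcal Z$ be the set of their centers. The Gaussian kernel is positive definite, so there are unit vectors $\varphi_z$, $z\in\mathcal Z$, with $\langle\varphi_z,\varphi_{z'}\rangle=e^{-\lambda\|z-z'\|^2}$. Let $x_z=(4B\varphi_z,e_z)$, where the $e_z$ are orthonormal. Then
\begin{equation}\label{eq:near}
\|z-z'\|\le2r\quad\Longrightarrow\quad\|x_z-x_{z'}\|^2\le32B^2\lambda\|z-z'\|^2+2\le4 .
\end{equation}
Let $X$ be block diagonal with $s$ blocks, each having columns $(x_z)_{z\in\mathcal Z}$. Pad it with zero columns.

\paragraph{Reduction to one block.}
Suppose that $\hb$ is $(B\sqrt s,K)$-stable. Draw $\beta$ by placing a coefficient $1$ at a uniformly random position in each block. On the event in \eqref{eq:stable}, the squared errors of the blocks sum to at most $B^2s$. By averaging and Markov's inequality, there is a block such that, with probability at least $1/2$, this event holds and the error in that block is at most $2B$. Fix the positions in the other blocks so that this probability remains at least $1/2$. Let $\Pp_z$ be the law when the remaining position is $z$. For at least a third of the points $z$, which we call \emph{good}, the same event has $\Pp_z$-probability at least $1/4$.

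On this event, the fitted coefficients $v$ of the block satisfy
\[
\sum_jv_j\langle\varphi_j,\varphi_z\rangle\ge\frac12,\qquad \|v\|_1\le\sqrt K\,(2B+1)\le3BK .
\]
So some selected $j\in\mathcal Z$ has $\langle\varphi_j,\varphi_z\rangle\ge1/(6BK)$, which means that $\|j-z\|\le1/8$. This feature belongs to the envelope. Define
\[
\theta_j(z)=\Pp_z(j\in\hS,\ |\hS|\le K),
\]
so that $\sum_j\theta_j(z)\le K$. Since the envelope has at most $K$ elements, we can assign to each good $z$ a feature $j$ with $\|j-z\|\le1/8$ and $\theta_j(z)\ge1/(4K)$.

\paragraph{Comparison of volumes.}
Let $E_j$ be the union of the cells assigned to $j$, and let $E_j^+\subseteq[-r,1+r]^m$ be its $r$-neighborhood. Then $\sum_j\vol E_j\ge1/3$. Each $E_j$ lies in a ball of radius $1/4$. The Brunn--Minkowski inequality states that $\vol(E+F)^{1/m}\ge\vol(E)^{1/m}+\vol(F)^{1/m}$ for non-empty compact sets. It gives
\[
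\vol E_j^+\ge(1+4r)^m\vol E_j .
\]

Take a point of $[-r,1+r]^m$, project it onto $[0,1]^m$, and let $z'$ be the center of a cell containing the projection. If the point lies in $E_j^+$, then $\|z-z'\|\le2r$ for some $z$ assigned to $j$. By \eqref{eq:near}, the likelihood ratio $d\Pp_z/d\Pp_{z'}$ has second moment at most $e^4$. The Cauchy--Schwarz inequality gives
\[
\theta_j(z')\ge e^{-4}\theta_j(z)^2\ge\frac1{16e^4K^2}.
\]
Hence each point lies in at most $16e^4K^3$ of the sets $E_j^+$, and
\[
\tfrac13(1+4r)^m\le16e^4K^3(1+2r)^m .
\]
Since $(1+4r)/(1+2r)\ge1+r$, this contradicts \eqref{eq:big}. \qed

\end{document}
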